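\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{restateone}{Theorem~\ref{thm:main}, Part (1) (restated)}
\newtheorem*{restatetwo}{Theorem~\ref{thm:main}, Part (2) (restated)}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\mathrm{x}}
\newcommand{\dz}{\mathrm{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\sd}[1]{\mathbf{SD}\left(#1\right)}
\newcommand{\ip}[1]{\langle #1\rangle}
\renewcommand{\labelenumi}{(\arabic{enumi})}

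\begin{document}
\title{On the Price of Semantic Privacy:\\ A Lower Bound for One-Way Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semantic privacy, defined by Kasiviswanathan and Smith, requires that with probability $1-\delta$, none of the $n$ people in a database could have changed a Bayesian adversary's posterior by more than $\eps$ by withholding their data. They derive it from differential privacy through a union bound over the $n$ people. When releasing the means of $d$ binary attributes, this puts a factor $\sqrt{\log n}$ in the Gaussian noise, even for constant $\delta$. We show that no mechanism for this task does substantially better. If $\eps$ is below an absolute constant and $\delta\le\eps/10^4$, every $(\eps,\delta)$-semantically private mechanism has root-mean-square error
\[
\Omega\left(\min\left\{1,\ \frac{d}{\eps n},\ \frac{\sqrt{d\log(2+\eps^2n/\delta)}}{\eps n}\right\}\right).
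\]
This is tight up to a constant factor if $\delta\le\eps^2$ or $\eps\ge n^{-0.9}$. For fixed $\eps,\delta$ in this range and small constant error, $\Theta(\sqrt{d\log d})$ records are necessary and sufficient. Differential privacy with the same parameters needs only a constant number.
\end{abstract}

\section{Introduction}

One reason to adopt differential privacy is what it implies about inference. Kasiviswanathan and Smith~\cite{KS} made this implication precise with a Bayesian definition, \emph{semantic privacy}. They proved that differential privacy implies it when the additive error parameter is well below $1/n$. The factor $n$ appears because semantic privacy protects all $n$ people at once. A curator who cares only about the Bayesian guarantee may wonder whether this detour is wasteful. Could a mechanism designed directly for semantic privacy be more accurate?

The known converse does not answer the question. Semantic privacy with failure probability $\delta$ gives differential privacy with additive error $2\delta$. For constant $\delta$, that condition allows a constant fraction of the records to be published in the clear. Nor would it help to find one mechanism for which the union bound is tight, since a different mechanism might solve the same problem and avoid the loss.

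In this paper we answer the question for one-way marginals, that is, the means of $d$ binary attributes. Suppose that $\eps$ and $\delta/\eps$ are below absolute constants, and that $\delta\le\eps^2$ or $\eps\ge n^{-0.9}$. We prove that the error obtained by way of differential privacy is then optimal among \emph{all} semantically private mechanisms, up to a constant factor. This includes the factor $\sqrt{\log n}$ that comes from the union bound. The usual way to obtain such a factor in a lower bound is group privacy for groups of about $(\log n)/\eps$ people, but group privacy at that size is vacuous when $\delta$ is constant. Our main tool is a replacement for it that treats many groups together and pays for $\delta$ only once.

\paragraph{Organization.}
The definitions follow below. Section~\ref{sec:results} states the results, and Section~\ref{sec:related} compares them with earlier lower bounds. The proofs are in Section~\ref{sec:proofs}; the replacement for group privacy, which we call the Ladder Lemma, is in Section~\ref{sec:ladder}. Section~\ref{sec:discussion} gives a different task for which semantic privacy is cheaper than the detour.

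\subsection{Semantic Privacy}

A database is a vector $\dx\in\D^n$. Two databases are neighbors if they differ in one position. A randomized algorithm $\A$ is \emph{$(\eps,\delta)$-differentially private}~\cite{DMNS,DKMMN} if $\Pr[\A(\dx)\in S]\le e^\eps\Pr[\A(\dx')\in S]+\delta$ for all neighbors $\dx,\dx'$ and all sets $S$ of transcripts. We write $\mathbf{SD}$ for total variation distance and $\|\cdot\|$ for the Euclidean norm. We use discrete notation for transcripts. Our domains are finite, so for continuous transcripts one may read $\Pr[\A(\dx)=t]$ as a density with respect to the sum of all the output distributions.

Let $\dx_{-i}$ denote $\dx$ with entry $i$ overwritten by a fixed default value. An adversary with belief distribution $b$ on $\D^n$ who sees the transcript $t$ has a real posterior $\bar b_0$. For each person $i$ there is also a counterfactual posterior $\bar b_i$:
\[
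\bar b_0[\dx|t]\ \propto\ b[\dx]\Pr[\A(\dx)=t],
\qquad
\bar b_i[\dx|t]\ \propto\ b[\dx]\Pr[\A(\dx_{-i})=t].
\]

\begin{definition}[$(\eps,\delta)$-semantic privacy~\cite{KS}]\label{def:sem}
An algorithm $\A$ is $(\eps,\delta)$-semantically private if the following holds for every belief distribution $b$. With probability at least $1-\delta$ over $\dx\sim b$ and $t\sim\A(\dx)$, all the posteriors are defined and
\begin{equation}\label{eq:sem}
\max_{1\le i\le n}\ \sd{\bar b_0[\cdot|t],\ \bar b_i[\cdot|t]}\le\eps .
\end{equation}
\end{definition}

\begin{theorem}[{\cite[Theorem 2.4(1)]{KS}}]\label{thm:KS}
If $\eps_0>0$ and $0<\delta_0<(1-e^{-\eps_0})^2/n$, then every $(\eps_0,\delta_0)$-differentially private algorithm on $\D^n$ is $\bigl(e^{3\eps_0}-1+2\sqrt{n\delta_0},\ 4\sqrt{n\delta_0}\bigr)$-semantically private.
\end{theorem}

\section{Accuracy under Semantic Privacy}\label{sec:results}

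Except in Section~\ref{sec:discussion}, the domain is $\D=\{-1,1\}^d$. The vector of one-way marginals of $\dx$ is $\bar\dx=\frac1n\sum_i x_i$. Transcripts may have any form, provided that an estimate can be read from them.

\begin{definition}[$\alpha$-accuracy]
An algorithm $\A$ is $\alpha$-accurate if there is a map $\theta$ from transcripts to $\R^d$ such that for every $\dx\in\D^n$,
\[
\Pr_{t\sim\A(\dx)}\left[\|\theta(t)-\bar\dx\|\le\alpha\sqrt d\right]\ge 2/3 .
\]
\end{definition}

Standard noise addition and Theorem~\ref{thm:KS} give the following benchmark.

\begin{proposition}\label{prop:upper}
If $0<\eps\le1/64$ and $0<\delta\le\eps/10^4$, there is an $(\eps,\delta)$-semantically private, $\alpha$-accurate algorithm with
\[
\alpha=O\left(\min\left\{1,\ \frac d{\eps n},\ \frac{\sqrt{d\ln(n/\delta)}}{\eps n}\right\}\right).
\]
\end{proposition}

In the other direction, $(\eps,\delta)$-semantic privacy with small $\eps$ implies $(O(\eps),2\delta)$-differential privacy~\cite{KS}. This implication cannot show that the benchmark is optimal.

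\begin{example}\label{ex:sample}
Let $n\ge1/\delta$, and publish the average of $\lfloor\delta n\rfloor$ randomly chosen records. This is $(0,\delta)$-differentially private and $O(1/\sqrt{\delta n})$-accurate in every dimension. For constant $\delta$ and $\alpha$, a constant number of records suffices.
\end{example}

Our main result shows that semantic privacy is far more demanding.

\begin{theorem}[Main Theorem]\label{thm:main}
There is an absolute constant $\kappa>0$ with the following property. Let $n,d\ge1$ and $0<\delta\le\eps/10^4$, and let $\A$ be $(\eps,\delta)$-semantically private and $\alpha$-accurate.
\begin{enumerate}
\item If $\eps\le1/64$, then
\[
\alpha\ge\kappa\min\left\{1,\ \frac d{\eps n},\ \frac{\sqrt{d\ln(d\eps/\delta)}}{\eps n}\right\}.
\]
\item If $\eps\le10^{-6}$, then
\[
\alpha\ge\kappa\min\left\{1,\ \frac d{\eps n},\ \frac{\sqrt{d\ln(2+\eps^2n/\delta)}}{\eps n}\right\}.
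\]
\end{enumerate}
\end{theorem}

We have not optimized the numerical constants.

\begin{corollary}\label{cor:tight}
Let $0<\delta\le\eps/10^4$.
\begin{enumerate}
\item Fix $\eps\le1/64$, $\delta$ and $0<\alpha<\kappa$. As $d\to\infty$, the least $n$ that admits an $(\eps,\delta)$-semantically private, $\alpha$-accurate algorithm is $\Theta(\sqrt{d\log d})$.
\item If $\eps\le10^{-6}$, and either $\delta\le\eps^2$ or $\eps\ge n^{-0.9}$, then Proposition~\ref{prop:upper} is optimal up to an absolute constant factor.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:robust}
The lower bounds use only one fact about $\A(\dx_{-i})$: it does not depend on $x_i$. They therefore hold for every default value, including a special symbol outside $\D$. They also hold if $\A(\dx_{-i})$ is replaced by an arbitrary simulator that sees the other $n-1$ records. Moreover, Part~(1) uses only beliefs under which the records are independent and each takes at most two values. Part~(2) also uses correlated beliefs.
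\end{remark}

\subsection{Related Approaches}\label{sec:related}

\paragraph{Lower Bounds for Differential Privacy.}
The term $d/(\eps n)$ is the optimal error under pure differential privacy~\cite{HT}. For approximate differential privacy, Bun, Ullman and Vadhan~\cite{BUV} used fingerprinting codes~\cite{BS,Tardos} to prove that $n=\tilde\Omega(\sqrt d)$ when $\delta=o(1/n)$. The closest result to ours is due to Steinke and Ullman~\cite{SU}. They prove that $n=\Omega(\sqrt{d\log(1/\delta)}/(\eps\alpha))$ for $2^{-\Omega(n)}\le\delta\le n^{-1-\Omega(1)}$, by repeating each record and applying group privacy. Lyu and Talwar~\cite{LT} obtain the factor $\sqrt{\log(1/\delta)}$ for other query families.

Through the converse in~\cite{KS}, these bounds apply to semantic privacy when its own failure probability is that small. The new content of Theorem~\ref{thm:main} is the range from $\delta\approx1/n$ up to $\eps/10^4$. At the upper end of this range, the corresponding statement for differential privacy is false, by Example~\ref{ex:sample}. We take the idea of repeating records from~\cite{SU}.

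\paragraph{Tracing.}
The attack of Dwork et al.~\cite{DSSUV} identifies a member of the database by correlating records with the released marginals. Such an identification is also at odds with semantic privacy. However, keeping false accusations rare among $n$ candidates takes dimension about $n^2\log n$ in that attack. It thus reaches $n\approx\sqrt{d/\log d}$, a factor $\log d$ short of Corollary~\ref{cor:tight}(1). We use the same kind of correlation score, and analyze it with a conjugate prior, in the spirit of Narayanan~\cite{Nar}.

\paragraph{Bayesian Guarantees and Auditing.}
Kifer et al.~\cite{Kifer} prove posterior-to-posterior guarantees for R\'enyi and concentrated differential privacy. These are sufficient conditions and do not bound the accuracy of other mechanisms. Our adversary is unsure whether each of many records is present, as in the one-run audits of Steinke, Nasr and Jagielski~\cite{SNJ}. The proof of the Ladder Lemma compares a variable with its conditional mean given the others, a device familiar from Stein's method~\cite{Cha}.

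\section{Proofs of Main Results}\label{sec:proofs}

Section~\ref{sec:basic} collects elementary facts, and Section~\ref{sec:ladder} proves the Ladder Lemma. The two parts of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:product} and~\ref{sec:large}, and the matching upper bound in Section~\ref{sec:upper}.

Until Section~\ref{sec:upper}, $\A$ is $(\eps,\delta)$-semantically private, and
\[
\lambda=64\eps\le1,\qquad \gamma=\delta/\eps\le10^{-4}.
\]
We write $\one$ for the all-ones vector, $e_c$ for a standard basis vector, and $\ind{\cdot}$ for an indicator.

\subsection{Basic Facts}\label{sec:basic}

\begin{lemma}\label{lem:basic}{~}
\begin{enumerate}
\item If $\A$ is $\alpha$-accurate and $\alpha<1$, then $\eps n\alpha\ge1/20$.
\item Let $\xi$ be standard Gaussian in $\R^d$ or uniform on $\{-1,1\}^d$. For fixed $w\in\R^d$ and $\tau\ge0$, we have $\Pr[\ip{w,\xi}>\tau\|w\|]\le e^{-\tau^2/2}$. Also, $0.9d\le\|\xi\|^2\le1.1d$ with probability at least $1-200/d$.
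\item Let $\xi_1,\dots,\xi_m$ be independent and uniform on $\{-1,1\}^d$. With probability at least $1-d^2/m$, every $w\in\R^d$ satisfies $\sum_c\ip{w,\xi_c}^2\le2m\|w\|^2$.
\item Let $F(z)=\E\,\mathrm{sign}(z+\sqrt2\,G)$, where $G$ is standard normal. Then $|\sqrt\pi F(z)-z|\le|z|^3/12$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:basic} for the proof.

\subsection{The Main Tool: The Ladder Lemma}\label{sec:ladder}

Informally, a ladder is a list of records that are inserted into the database one at a time.

\begin{definition}[Ladders]
A family of $m$ ladders of height $k$ consists of databases $\dx(j)$ for $j\in\{0,\dots,k\}^m$, and positions $i(c,a)$ for $c\in[m]$ and $a\in[k]$. Whenever $j_c=a\ge1$, the databases $\dx(j)$ and $\dx(j-e_c)$ must agree outside position $i(c,a)$. They are allowed to be equal.
\end{definition}

Fix such a family and vectors $v_1,\dots,v_m\in\R^d$. In the \emph{ladder experiment}, we independently draw a uniform $j\in\{0,\dots,k\}^m$, a uniform $\sigma\in\{0,1\}^m$ and a standard Gaussian $N\in\R^d$. We then set
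\[
t\sim\A(\dx(j)),\qquad r=j+\sigma,\qquad y=N+\sum_c j_cv_c .
\]
The pair $(r,y)$ is the adversary's side information. The vector $r$ leaves at most two possibilities for each level $j_c$, and $y$ is a noisy linear hint.

A \emph{family of tests} consists of functions $h_c(r,y,t)\in[0,1]$, one for each ladder, such that for all arguments and all $c'\ne c$,
\begin{equation}\label{eq:tests}
h_c(r+e_c,\,y+v_c,\,t)=h_c(r,y,t),\qquad
h_{c'}(r+e_c,\,y+v_c,\,t)\ge e^{-\lambda/2}\,h_{c'}(r,y,t).
\end{equation}
Functions of $t$ alone always satisfy~\eqref{eq:tests}.

\begin{lemma}[Ladder Lemma]\label{lem:ladder}
Consider a ladder experiment with $k\ge1/\lambda$ and a family of tests. Let
\[
\nu=\sum_c\E[h_c\mid r_c=0],\qquad
\omega=\Pr\left[\exists c:\ |\ip{N,v_c}|+\tfrac12\|v_c\|^2>1\right].
\]
Then for every $u\in(0,1]$,
\[
\Pr\Bigl[\sum_c h_c\ge u\,e^{\lambda(k+1)}\Bigr]\le\frac{3(\gamma+3\omega+16\nu)}{u}.
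\]
\end{lemma}

The quantity $\nu$ measures false alarms, since $r_c=0$ forces $j_c=0$. If all $v_c$ are zero, then $\omega=0$. The important feature is that $\gamma$ is not multiplied by the number of ladders.

\begin{proof}
Define the following functions of $(r,y,t)$, for $r$ with nonnegative entries:
\[
\psi_c=e^{-\lambda r_c}h_c,\qquad \Psi=\sum_c\psi_c,\qquad
f_c=\frac{\psi_c}{2+\Psi},\qquad f=\sum_c f_c\le1 .
\]
Since $r_c\le k+1$, the event in the lemma implies $\Psi\ge u$, and hence $f\ge u/3$. By Markov's inequality it suffices to prove
\begin{equation}\label{eq:goal}
\E f\le\gamma+3\omega+16\nu .
\end{equation}
Let $j_{-c}$ list the levels other than $j_c$, and put
\[
U_c=\ind{j_c=r_c}-\Pr[j_c=r_c\mid r,y,j_{-c}]\ \in[-1,1].
\]
We bound $\E\sum_c f_cU_c$ from above using privacy, and from below by a direct calculation.

\medskip\noindent\emph{The upper bound.}
Given $(r,y)$, let $b$ be the conditional distribution of $\dx(j)$. Conditioned on $(r,y)$, the pair $(\dx(j),t)$ is distributed as in Definition~\ref{def:sem}. So~\eqref{eq:sem} holds with probability at least $1-\delta$ over $(r,y,t)$. Fix a triple for which it holds.

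We lift $\bar b_0$ and $\bar b_i$ to distributions on $j$, by reweighting $\Pr[j\mid r,y]$ with $\Pr[\A(\dx(j))=t]$ and $\Pr[\A(\dx(j)_{-i})=t]$, respectively. Both weights depend on $j$ only through $\dx(j)$, so lifting preserves the total variation distance. The lift of $\bar b_0$ is the law of $j$ given $(r,y,t)$.

If $r_c\in\{0,k+1\}$, then $r$ determines $j_c$, and $U_c=0$. Otherwise, take $i=i(c,r_c)$. For each $j_{-c}$, the two possible values of $j_c$ give the same database $\dx(j)_{-i}$. Under the lift of $\bar b_i$, the law of $j_c$ given $j_{-c}$ is therefore still $\Pr[j_c\mid r,y,j_{-c}]$, and $U_c$ has mean zero. It follows that $\E[U_c\mid r,y,t]\le2\eps$ for every $c$. On the remaining triples we use $\sum_c f_cU_c\le1$. Thus
\begin{equation}\label{eq:upper}
\E\sum_c f_cU_c\le2\eps\,\E f+\delta .
\end{equation}

\noindent\emph{The effect of one step.}
Replace $(r,y)$ by $(r+e_c,y+v_c)$, and mark the new values with primes. By~\eqref{eq:tests}, $\psi_c'=e^{-\lambda}\psi_c\ge e^{-\lambda/2}\psi_c-\lambda/2$, and $\psi_{c'}'\ge e^{-\lambda/2}\psi_{c'}$ for $c'\ne c$. Since $e^{-\lambda/2}\le1-3\lambda/8$ for $\lambda\le1$,
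\[
2+\Psi'\ge2-\lambda/2+e^{-\lambda/2}\Psi\ge e^{-\lambda/2}(2+\Psi).
\]
Hence
\begin{equation}\label{eq:step}
f_c(r+e_c,\,y+v_c,\,t)\le e^{-\lambda/2}f_c(r,y,t)\le(1-24\eps)f_c(r,y,t).
\end{equation}

\noindent\emph{The lower bound.}
Let $\varphi$ be the standard Gaussian density on $\R^d$, and let
\[
\pi_c^{\pm}=\frac{\varphi(N\pm v_c)}{\varphi(N)+\varphi(N\pm v_c)} .
\]
Suppose that $1\le r_c\le k$. If $\sigma_c=0$, the other explanation of $(r,y,j_{-c})$ has level $j_c-1$ and noise $N+v_c$, so $U_c=\pi_c^+$. If $\sigma_c=1$, the other explanation has level $j_c+1$ and noise $N-v_c$, so $U_c=-\pi_c^-$. Including the two boundary cases, in which $U_c=0$, we always have
\[
U_c\ge\ind{\sigma_c=0}\,\pi_c^+-\ind{\sigma_c=1}\,\pi_c^--\ind{r_c=0}.
\]
Put $P_c=\E[f_c\,\ind{\sigma_c=0}\,\pi_c^+]$ and $Q_c=\E[f_c\,\ind{\sigma_c=1}\,\pi_c^-]$. To compare them, condition on $j$, on $t$ and on the entries of $\sigma$ other than $\sigma_c$. The pair $(\sigma_c,N)$ is independent of these variables. Let $r^\circ$ be the value of $r$ when $\sigma_c=0$, let $S=\sum_{c'}j_{c'}v_{c'}$, and let
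\[
H(z)=\frac{\varphi(z)\varphi(z+v_c)}{\varphi(z)+\varphi(z+v_c)} .
\]
Substitute $N=z$ in $P_c$ and $N=z+v_c$ in $Q_c$. Their conditional values become
\[
\frac12\int f_c(r^\circ,\,S+z,\,t)\,H(z)\,dz
\qquad\text{and}\qquad
\frac12\int f_c(r^\circ+e_c,\,S+z+v_c,\,t)\,H(z)\,dz .
\]
By~\eqref{eq:step}, $Q_c\le(1-24\eps)P_c$, so $P_c-Q_c\ge12\eps(P_c+Q_c)$.

Outside an event of probability $\omega$, all the $\pi_c^\pm$ are at least $1/(1+e)>1/4$. Therefore $\sum_c(P_c+Q_c)\ge(\E f-\omega)/4$. Also, $f_c\le h_c/2$ and $\Pr[r_c=0]=\frac1{2(k+1)}\le32\eps$, so $\sum_c\E[f_c\ind{r_c=0}]\le16\eps\nu$. Altogether,
\[
\E\sum_c f_cU_c\ge3\eps(\E f-\omega)-16\eps\nu .
\]
Comparing this with~\eqref{eq:upper} and dividing by $\eps$ gives~\eqref{eq:goal}.
\end{proof}

\subsection{Product Beliefs: Proof of Theorem~\ref{thm:main}, Part (1)}\label{sec:product}

The hard database consists of clusters of similar records. Accuracy forces the output to correlate with the cluster centers, and the Ladder Lemma says that only a few of these correlations are large. If each cluster repeated a single record, those few clusters could be published outright and supply all the correlation. We therefore build each cluster from several noisy versions of its center, and apply the lemma at both scales.

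\begin{proposition}\label{prop:clusters}
There is an absolute constant $m_0\in\mathbb N$ such that the following holds. Let $\A$ be $\alpha$-accurate, let $\ell=\lceil1/\lambda\rceil$, and let $m\ge m_0$ and $B\ge1$ be integers with
\[
710\,n\alpha\le mB\ell\le n\qquad\text{and}\qquad\gamma e^{10B}\le m .
\]
Then $d<m^2(15B+\ln m)$.
\end{proposition}

\begin{proof}
Put $k=B\ell$, $\Lambda=15B+\ln m$ and $\tau=\sqrt{2\Lambda}$. Note that $\lambda(\ell+1)\le3$ and $\lambda(k+1)\le3B$. Suppose for a contradiction that $d\ge m^2\Lambda$. In particular, $d\ge m_0^2$ is as large as we wish.

\medskip\noindent\emph{The database.}
Let $\rho=1/10$. For $c\in[m]$ and $q\in[B]$, draw independent standard Gaussian vectors $p,\xi_c,\eta_{c,q}\in\R^d$, and define
\[
Y_{c,q}=\rho p+\xi_c+\eta_{c,q},\qquad X_{c,q}=\mathrm{sign}(Y_{c,q})\in\D,
\]
where the sign is taken coordinatewise. Draw independent uniform levels $J_c\in\{0,\dots,k\}$ and $I_{c,q}\in\{0,\dots,\ell\}$. Label $mk$ of the positions by triples $(c,q,a)\in[m]\times[B]\times[\ell]$. Position $(c,q,a)$ is \emph{occupied}, and holds $X_{c,q}$, if
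\[
(q-1)\ell+a\le J_c\qquad\text{and}\qquad a\le I_{c,q}.
\]
Every other position holds $\one$. Call this database $\dx$, and let $t\sim\A(\dx)$.

Fixing everything but $J$ gives $m$ ladders of height $k$. Fixing everything but $I$ gives $mB$ ladders of height $\ell$. We use both families with all hint vectors equal to zero. The beliefs that arise are then product distributions with at most two values per record, as claimed in Remark~\ref{rem:robust}.

\medskip\noindent\emph{Step 1: the transcript estimates $p$.}
Let $\mu$ be the expected number of occupied positions in one cluster. Both $\Pr[J_c\ge(q-1)\ell+a]$ and $\Pr[I_{c,q}\ge a]$ decrease with $a$, and the latter has average $1/2$ over $a\in[\ell]$. Chebyshev's sum inequality gives $\mu\ge\E[J_c]/2=k/4$. Define
\[
\hat p=\frac{\sqrt\pi}{\rho}\left(\one+\frac{n(\theta(t)-\one)}{m\mu}\right),
\]
and let $\tilde p$ be the same expression with $\bar\dx$ in place of $\theta(t)$.

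Given $p$, the first coordinate of $n(\bar\dx-\one)$ is a sum of $m$ independent variables in $[-2k,0]$, each with mean $\mu(F(\rho p_1)-1)$. So $\tilde p_1$ has conditional variance at most $1600\pi/m$. By Lemma~\ref{lem:basic}(4), its conditional mean is within $|p_1|^3/1200$ of $p_1$. The same holds in every coordinate. For large $m_0$ we get
\[
\E\|\tilde p-p\|^2\le d\left(\frac{15}{1200^2}+\frac{1600\pi}{m}\right)\le10^{-4}d ,
\]
so $\|\tilde p-p\|\le\sqrt d/10$ with probability at least $0.99$. When $\theta(t)$ is accurate,
\[
\|\hat p-\tilde p\|\le\frac{40\sqrt\pi\,n\alpha\sqrt d}{mk}\le\frac{\sqrt d}{10}.
\]
Thus $\Delta=\hat p-p$ satisfies $\|\Delta\|\le\sqrt d/5$ with probability at least $2/3-0.01$. Let $w=\Delta/\|\Delta\|$, with $w=0$ if $\Delta=0$. The vector $w$ is a function of $(p,t)$.

\medskip\noindent\emph{Step 2: the total correlation is large.}
Let
\[
V=1+m\rho^2,\qquad R=p-\rho\sum_c\xi_c,\qquad p^*=\frac\rho V\sum_c(\rho p+\xi_c).
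\]
Then $p=p^*+R/V$, and $R/\sqrt V$ is standard Gaussian. The vector $R$ is uncorrelated with all the vectors $\rho p+\xi_c$ and $\eta_{c,q}$, so it is independent of $(\hat p,p^*)$. We have
\begin{equation}\label{eq:identity}
\rho\sum_c\ip{\Delta,\xi_c}=\ip{\Delta,p-R}
=\frac{\|R\|^2}{V}+\ip{\Delta,p}-\ip{\hat p-p^*,R}.
\end{equation}
By Lemma~\ref{lem:basic}(2), with probability at least $0.99$ both $\|p\|^2$ and $\|R\|^2/V$ lie in $[0.9d,1.1d]$, and $\ip{\hat p-p^*,R}\le4\sqrt V\|\hat p-p^*\|$. Suppose that also $\|\Delta\|\le\sqrt d/5$. Then $\|\hat p-p^*\|\le\|\Delta\|+\|R\|/V\le2\sqrt d$. Since $V\le m\le\sqrt d$, the right side of~\eqref{eq:identity} is at least $0.9d-0.21d-8d^{3/4}\ge d/2$. Consequently
\begin{equation}\label{eq:large}
\Pr\Bigl[\sum_c\ip{w,\xi_c}\ge25\sqrt d\Bigr]\ge2/3-0.02 .
\end{equation}

\noindent\emph{Step 3: no cluster has a very large correlation.}
Apply Lemma~\ref{lem:ladder} to the ladders with levels $I$, using the tests $\ind{\ip{w,\eta_{c,q}}>\tau}$ and $u=e^{-3}$. Once the Gaussian vectors are fixed, these tests depend only on $t$.

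Now average the resulting bound over the variables that were fixed. Conditioned on $I_{c,q}=0$, the vector $\eta_{c,q}$ is independent of $(p,t)$. So the average of $\nu$ is at most $mBe^{-\Lambda}=Be^{-15B}$, and
\[
\Pr[\exists c,q:\ \ip{w,\eta_{c,q}}>\tau]\le3e^3\left(\gamma+16Be^{-15B}\right)<0.01 .
\]
Next, let $R_c=\xi_c-\sum_q\eta_{c,q}$. This Gaussian vector has variance $B+1$ in each coordinate. It is uncorrelated with $p$ and with every $Y_{c',q}$, so it is independent of $w$. Except with probability $me^{-\Lambda}<0.01$, we have $\ip{w,R_c}\le\tau\sqrt{B+1}$ for all $c$. Hence, with probability at least $0.98$,
\begin{equation}\label{eq:cap}
\ip{w,\xi_c}=\ip{w,R_c}+\sum_q\ip{w,\eta_{c,q}}\le3B\tau\qquad\text{for all }c .
\end{equation}

\noindent\emph{Step 4: few clusters have correlation above $\tau$.}
Apply Lemma~\ref{lem:ladder} to the ladders with levels $J$, using the tests $\ind{\ip{w,\xi_c}>\tau}$ and $u=\min\{1,\,me^{-3B}/B\}$. Conditioned on $J_c=0$, the vector $\xi_c$ is independent of $(p,t)$. So the average of $\nu$ is at most $e^{-15B}$. The probability that at least $m/B$ of the tests equal $1$ is therefore at most
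\[
3\left(\gamma+16e^{-15B}\right)\left(1+\frac{Be^{3B}}m\right)
\le3\left(\gamma+Be^{-7B}+32Be^{-12B}\right)<0.01,
\]
where we used $\gamma e^{10B}\le m$.

Together with~\eqref{eq:cap}, this shows that with probability at least $0.97$,
\[
\sum_c\ip{w,\xi_c}\le m\tau+\frac mB\cdot3B\tau=4m\sqrt{2\Lambda}\le4\sqrt{2d}.
\]
This contradicts~\eqref{eq:large}.
\end{proof}

\begin{restateone}
If $\eps\le1/64$ and $\A$ is $\alpha$-accurate, then
$\eps n\alpha\ge\kappa\min\{\eps n,\ d,\ \sqrt{d\ln(d/\gamma)}\}$.
\end{restateone}

\begin{proof}
Let $K=\max\{m_0,e^{20}\}$. We may assume that $\alpha\le1/(2K)$. Put $M=K\lambda n\alpha$. By Lemma~\ref{lem:basic}(1), $M\ge K$. Choose
\[
B=\min\left\{\left\lfloor\frac{\ln(M/\gamma)}{20}\right\rfloor,\ \left\lfloor\frac M{m_0}\right\rfloor\right\},
\qquad m=\lfloor M/B\rfloor .
\]
Then $B\ge1$, $m\ge m_0$ and $M/2\le mB\le M$. Since $1/\lambda\le\ell\le2/\lambda$,
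\[
710\,n\alpha\le Kn\alpha/2\le mB\ell\le2Kn\alpha\le n .
\]
Also, $\gamma e^{10B}\le Me^{-10B}\le M/(2B)\le m$. Proposition~\ref{prop:clusters} now gives $d<m^2(15B+\ln m)$.

If $B=\lfloor M/m_0\rfloor$, then $m\le2m_0$, and so $M=\Omega(d)$. Otherwise, $B\ge\ln(M/\gamma)/40$. In that case $\ln m\le40B$, and
\[
d<55m^2B\le\frac{2200\,M^2}{\ln(M/\gamma)} .
\]
In particular $d\le M^3$, so $\ln(M/\gamma)\ge\frac13\ln(d/\gamma)$. Hence $M=\Omega(\sqrt{d\ln(d/\gamma)})$. In both cases the claim follows from $M=64K\eps n\alpha$.
\end{proof}

\subsection{Large Databases: Proof of Theorem~\ref{thm:main}, Part (2)}\label{sec:large}

When $\eps n$ is much larger than any fixed power of $d$, we need many more ladders. Their random levels then make the sum of the records fluctuate by far more than the error of the algorithm. The hint $y$ lets the adversary subtract this fluctuation while remaining unsure of each level.

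\begin{proposition}\label{prop:hint}
There is an absolute constant $d_0$ such that the following holds. Suppose that $\eps\le10^{-6}$, $d\ge d_0$ and $\eps n\ge d^6$, and let $L=\min\{10^{-7}d,\ \frac12\ln(\eps n)\}$. If $\A$ is $\alpha$-accurate, then $n\alpha>\sqrt{dL}/(384\lambda)$.
\end{proposition}

\begin{proof}
Suppose that $n\alpha\le\sqrt{dL}/(384\lambda)$. Below, $o(1)$ denotes a quantity that tends to zero as $d\to\infty$, uniformly in the other parameters. For large $d$ we have $L\ge3\ln d$. Put
\[
m=\lfloor e^L\rfloor,\qquad k=\left\lfloor\frac L{3\lambda}\right\rfloor,\qquad
s=8\sqrt{dL},\qquad\beta=\frac{16L}{kd}.
\]
For large $d$, these satisfy
\[
m\ge d^3,\qquad k\ge\frac L{4\lambda}\ge\frac1\lambda,\qquad
\beta\le\frac{64\lambda}d,\qquad e^{\lambda(k+1)}\le\frac m4,\qquad
mk\le\frac{\sqrt{\eps n}\,\ln(\eps n)}{6\lambda}\le n .
\]

\noindent\emph{The ladders.}
Draw $\xi_1,\dots,\xi_m$ independently and uniformly from $\D$. Let $\zeta_c=\xi_c-\one$, so that $\|\zeta_c\|\le2\sqrt d$. Give each ladder its own $k$ positions. In $\dx(j)$, the first $j_c$ positions of ladder $c$ hold $\xi_c$, and all other positions hold $\one$. The hint vectors are $v_c=\zeta_c/s$.

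Call $\xi=(\xi_1,\dots,\xi_m)$ \emph{regular} if
\begin{itemize}
\item[(a)] $|\ip{\zeta_c,\xi_{c'}}|\le6\sqrt{dL}$ for all $c\ne c'$;
\item[(b)] $\ip{\zeta_c,\xi_c}\ge d/2$ for all $c$;
\item[(c)] $\sum_c\ip{w,\xi_c}^2\le2m\|w\|^2$ for all $w\in\R^d$.
\end{itemize}
By Lemma~\ref{lem:basic}(2) and~(3), regularity fails with probability at most $2m^2e^{-9L/2}+me^{-d/8}+d^2/m=o(1)$.

\medskip\noindent\emph{The tests.}
For fixed $\xi$, define the following functions of $(r,y,t)$:
\begin{gather*}
g=n(\theta(t)-\one)-sy,\qquad G_c=g+r_c\zeta_c,\\
Z_c=\ip{G_c,\xi_c}-2\sqrt L\,\|G_c\|,\qquad h_c=\min\{1,\ e^{\beta Z_c-2L}\}.
\end{gather*}
Replacing $(r,y)$ by $(r+e_c,y+v_c)$ leaves $G_c$ unchanged and subtracts $\zeta_c$ from every other $G_{c'}$. If $\xi$ is regular, then by~(a) this changes $\beta Z_{c'}$ by at most
\[
10\beta\sqrt{dL}\le640\lambda\sqrt{L/d}\le\lambda/2 .
\]
So~\eqref{eq:tests} holds for every regular $\xi$.

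\medskip\noindent\emph{Privacy keeps $\sum_c h_c$ small.}
Let $\xi$ be random, and condition on $r_c=0$. Then $j_c=0$, and $G_c=g$ is independent of $\xi_c$. Thus $Z_c>0$ with probability at most $e^{-2L}$, and otherwise $h_c\le e^{-2L}$. The average of $\nu$ over $\xi$ is therefore at most $2me^{-2L}=o(1)$. Since $\|v_c\|\le1/(4\sqrt L)$, we also have
\[
\omega\le\sum_c\Pr[|\ip{N,v_c}|>1/2]\le2me^{-2L}=o(1).
\]
Apply Lemma~\ref{lem:ladder} with $u=1$ for each regular $\xi$, and average. This gives
\begin{equation}\label{eq:few}
\Pr\Bigl[\sum_c h_c\ge m/4\Bigr]\le3\gamma+o(1).
\end{equation}

\noindent\emph{Accuracy makes $\sum_c h_c$ large.}
The records of $\dx=\dx(j)$ sum to $n\one+\sum_c j_c\zeta_c$, so $g=n(\theta(t)-\bar\dx)-sN$. With probability at least $2/3-o(1)$, all of the following hold: $\xi$ is regular, $\theta(t)$ is accurate, $\|N\|\le2\sqrt d$, and at least $3m/8$ ladders have $j_c\ge k/2$. On this event,
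\[
\|g\|\le\frac{d\sqrt L}{384\lambda}+16d\sqrt L\le\frac{d\sqrt L}{192\lambda}\le\frac{kd}{48\sqrt L},
\]
where the second inequality uses $\eps\le10^{-6}$.

By~(c), at most $m/8$ ladders have $|\ip{g,\xi_c}|>4\|g\|$. So at least $m/4$ ladders have both $r_c\ge k/2$ and $|\ip{g,\xi_c}|\le4\|g\|$. For each of them, (b) and $r_c\le2k$ give
\[
Z_c\ge\frac{kd}4-4\|g\|-2\sqrt L\left(\|g\|+4k\sqrt d\right)
\ge\frac{kd}4-3\sqrt L\,\|g\|-8k\sqrt{dL}\ge\frac{kd}8 .
\]
Hence $\beta Z_c\ge2L$ and $h_c=1$. Thus $\sum_c h_c\ge m/4$ with probability at least $2/3-o(1)$. For large $d_0$, this contradicts~\eqref{eq:few}.
\end{proof}

\begin{restatetwo}
If $\eps\le10^{-6}$ and $\A$ is $\alpha$-accurate, then
$\eps n\alpha\ge\kappa\min\{\eps n,\ d,\ \sqrt{d\ln(2+\eps n/\gamma)}\}$.
\end{restatetwo}

\begin{proof}
We may decrease $\kappa$ as needed. If $d<d_0$, Part~(1) gives $\eps n\alpha=\Omega(\min\{\eps n,d\})$, which suffices. If $\eps n<d^6$, then $\ln(2+\eps n/\gamma)\le7\ln(d/\gamma)$, and Part~(1) again suffices.

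In the remaining case, $\eps n\ge d$. Part~(1) and Proposition~\ref{prop:hint} give, respectively,
\[
\eps n\alpha=\Omega\left(\min\{d,\sqrt{d\ln(1/\gamma)}\}\right)
\quad\text{and}\quad
\eps n\alpha=\Omega\left(\min\{d,\sqrt{d\ln(\eps n)}\}\right).
\]
The larger of $\ln(1/\gamma)$ and $\ln(\eps n)$ is at least $\frac13\ln(2+\eps n/\gamma)$, which completes the proof.
\end{proof}

\subsection{Tightness: Proofs of Proposition~\ref{prop:upper} and Corollary~\ref{cor:tight}}\label{sec:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\eps_0=\eps/8$ and $\delta_0=\delta^2/(16n)$. Then $\sqrt{n\delta_0}=\delta/4<1-e^{-\eps_0}$ and $e^{3\eps_0}-1+\delta/2\le\eps$. By Theorem~\ref{thm:KS}, every $(\eps_0,\delta_0)$-differentially private algorithm is $(\eps,\delta)$-semantically private.

Three such algorithms give the three terms. The first always outputs the zero vector. The second adds Laplace noise of scale $2d/(\eps_0n)$ to each marginal~\cite{DMNS}. The third adds Gaussian noise of standard deviation $O(\sqrt{d\ln(1/\delta_0)}/(\eps_0n))$ to each marginal~\cite{DKMMN}. A default value outside $\D$ is counted as the zero vector. Accuracy follows from Markov's inequality applied to the squared error.
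\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For~(1), Theorem~\ref{thm:main}(1) gives $n=\Omega(\sqrt{d\log d})$. Proposition~\ref{prop:upper} shows that a sufficiently large multiple of $\sqrt{d\log d}$ is enough.

For~(2), if $\eps n\le1$, the upper and lower bounds are both of constant order. Otherwise $\ln(1/\eps)\le\ln n$. Either hypothesis gives $\eps^2n/\delta\ge n^{0.1}$. Hence
\[
\ln(n/\delta)=\ln(\eps^2n/\delta)+2\ln(1/\eps)\le21\ln(\eps^2n/\delta),
\]
and Theorem~\ref{thm:main}(2) matches Proposition~\ref{prop:upper}.
\end{proof}

\section{Further Discussion}\label{sec:discussion}

For marginals, semantic privacy with small constant parameters costs as much as the detour through differential privacy with additive error below $1/n$. This is not true of every task. So Theorem~\ref{thm:main} cannot be explained by a general conversion that preserves worst-case accuracy.

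\paragraph{A Task That Avoids the Union Bound.}
Let $\D=[n]\cup\{\perp\}$, with default value $\perp$. An algorithm \emph{recovers $k$ copies} if, on every database consisting of $k$ copies of some $v\in[n]$ and $n-k$ copies of $\perp$, it outputs $v$ with probability at least $2/3$. The algorithm below is a variant of the thresholded release of Korolova et al.~\cite{KKMN}.

\begin{proposition}
Fix $\eps,\delta\in(0,1)$. There is a $k$, independent of $n$, such that for every $n\ge k$ some $(\eps,\delta)$-semantically private algorithm recovers $k$ copies. An $(\eps,1/n)$-differentially private algorithm requires $k=\Omega(\log n)$.
\end{proposition}

\begin{proof}
For the second claim, some $v\in[n]$ is output with probability at most $1/n$ on the all-$\perp$ database. Group privacy then gives $2/3\le e^{\eps k}(k+1)/n$.

For the first claim, let $\eta=\eps\delta/12$. Put $T(a)=0$ for integers $a\le0$, and $T(a)=\min\{2/3,\ \eta(1+\eps/8)^{a-1}\}$ for $a\ge1$. The \emph{margin} of $v$ is the number of entries equal to $v$ minus the number of entries outside $\{v,\perp\}$. At most one value has positive margin. The algorithm outputs a value of margin $a$ with probability $T(a)$, and outputs ``none'' with the remaining probability, which is at least $1/3$. It recovers $k$ copies for some $k=O(\log(1/\eta)/\eps)$.

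Replacing an entry by $\perp$ changes each margin by at most one. Hence, for all $\dz$, $i$ and $t$,
\[
\bigl|\Pr[\A(\dz)=t]-\Pr[\A(\dz_{-i})=t]\bigr|\le\tfrac\eps4\Pr[\A(\dz)=t]+W_\dz(t).
\]
Here $W_\dz(t)=\eta$ if $t$ is ``none'' or is a value that occurs in $\dz$ with nonnegative margin, and $W_\dz(t)=0$ otherwise. At most two values qualify, so $\sum_tW_\dz(t)\le3\eta$. Note that $W_\dz$ does not depend on $i$.

Given a belief $b$, let $P(t)$ and $W(t)$ be the averages of $\Pr[\A(\dz)=t]$ and $W_\dz(t)$ over $\dz\sim b$. The transcripts with $W(t)>\frac\eps4P(t)$ have total probability at most $12\eta/\eps=\delta$. For any other transcript with $P(t)>0$ and for every $i$, the unnormalized real and counterfactual posteriors differ by at most $\frac\eps2P(t)$ in $\ell_1$. The real one has mass $P(t)$. Both posteriors are therefore defined, and~\eqref{eq:sem} holds.
\end{proof}

\paragraph{Other Parameter Ranges.}
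The Ladder Lemma involves the ratio $\delta/\eps$, so it gives nothing when $\delta\ge\eps$. Our two logarithms can also differ in order when $\eps=n^{-1+o(1)}$ and $\delta$ is close to $\eps$. We do not determine the optimal error in these ranges, or for values of $\eps$ above the stated constants.

\appendix
\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\noindent\emph{Proof of Part (1).}
Let $b$ be uniform on two neighbors $\dx,\dx'$ that differ in position $i$. Then $\bar b_i$ is uniform whenever it is defined, so
\[
\sd{\A(\dx),\A(\dx')}=\E\,\bigl|2\bar b_0[\dx|t]-1\bigr|\le2\eps+\delta\le3\eps .
\]
Let $a=\min\{n,\lfloor1/(10\eps)\rfloor\}$. Compare the database whose records all equal $\one$ with the one in which $a$ of them are changed to $-\one$. Their output distributions are within total variation distance $3\eps a\le0.3$. Their marginals are at Euclidean distance $2a\sqrt d/n$. If $\alpha<a/n$, the two sets of accurate transcripts are disjoint, which forces total variation distance at least $1/3$. So $\alpha\ge a/n$. Since $\alpha<1$, we have $a=\lfloor1/(10\eps)\rfloor\ge1/(20\eps)$.

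\medskip\noindent\emph{Proof of Part (2).}
In both cases $\E e^{\ip{w,\xi}}\le e^{\|w\|^2/2}$ for all $w$, and the tail bound follows from the Chernoff method. The second claim is Chebyshev's inequality, since $\|\xi\|^2$ has mean $d$ and variance at most $2d$.

\medskip\noindent\emph{Proof of Part (3).}
The matrix $\sum_c\xi_c\xi_c^\top-m\,\mathrm{Id}$ has zero diagonal, and each of its other entries has second moment $m$. By Markov's inequality, its Frobenius norm exceeds $m$ with probability at most $d^2/m$. The Frobenius norm bounds the operator norm.

\medskip\noindent\emph{Proof of Part (4).}
We have $F(0)=0$ and $\sqrt\pi F'(z)=e^{-z^2/4}\in[1-z^2/4,\,1]$. Integrating gives the claim. \qed

\end{document}
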